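# The Minimax Regret of Learning to Communicate in Bandit Problems with Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that must obtain its side information from other agents has to learn both whom to ask and how to act on the answers. This problem was posed in [Sykulski, 2009], where strategies for it were assessed by simulation. We determine its minimax regret, up to logarithmic factors, for Gaussian covariates with unknown mean and covariance. With one arm, $p$ covariates, at most $k\le p/8$ requests per round and a horizon $T$ beyond a fixed polynomial in $p$, the minimax regret is of order $p\sqrt{kT}$. The upper bound needs no assumption on the scale or conditioning of the covariates, and it extends to several arms and general communication costs. The lower bound holds even when requests are free. When each request may depend on the earlier answers in the same round, we obtain regret $\mathrm{poly}(p,\log T)\sqrt T$ against the best fully adaptive rule.

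## Contents

1. Introduction
2. Background
3. A Strategy for Communication and Action
4. A Matching Lower Bound
5. Conclusions and Future Work

Bibliography

Appendices I–V

# Chapter 1. Introduction

Consider a dispatcher who decides each morning whether to send out a repair crew. Hundreds of remote sensors hold relevant readings, but there is time to poll only a few. Some sensors duplicate one another, and others are informative only in combination. The dispatcher starts out knowing none of this. It sees a reading only if it asks for it, and it learns what a trip was worth only if the crew goes.

This is the multi-agent bandit problem of [Sykulski, 2009]. In each round an agent requests some of the covariates held by other agents, and then chooses which arms to pull. That report gave the optimal rule for known parameters, based on the Value Of Communication (VOC). It showed by simulation that both decisions should be explored, and it left open how to tune this exploration and what could be guaranteed.

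Three features make the question difficult. First, there are exponentially many possible requests. Secondly, accurate pairwise covariances do not reveal what a request is worth, since a combination of covariates can have tiny variance and still predict the reward. Thirdly, the agent's own decisions censor its data.

We answer the question for the linear model with Gaussian covariates. Suppose there is one arm, and that at most $k$ of $p$ covariates can be requested, where $4\le k\le p/8$. For large $p$, and $T$ larger than a fixed power of $p$, we prove

$$
c\,p\sqrt{\frac{kT}{\log p}}\;\le\;\text{minimax regret}\;\le\;C\,p\sqrt{T\,(k\log p+\log T)}. \tag{1.1}
$$

The exponential number of requests therefore costs only a polynomial amount. On the other hand, the model has about $p^2$ parameters and the agent sees the covariates it requests, which might suggest a rate of $p\sqrt T$. The lower bound shows that correlations force a further factor of about $\sqrt k$.

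Chapter 2 reviews earlier work. Chapter 3 defines the framework, constructs the strategy and bounds its regret. Chapter 4 proves the lower bound, and Chapter 5 states what remains open. The lemmas are proved in the appendices.

# Chapter 2. Background

## 2.1 Bandits with Covariates

The study of bandits with covariates goes back to [Woodroofe, 1979; Sarkar, 1991]. For linear rewards and fully observed covariates, $\sqrt T$ regret with polynomial dependence on the dimension is well understood [Lattimore and Szepesvári, 2020]. Linear bandits with randomly missing features are treated in [Dasarathy et al., 2026]. In these works the agent does not choose which covariates it sees.

In [Sykulski, 2009] it does. The double $\epsilon$-greedy and double $\epsilon$-first strategies proposed there add forced requests and forced pulls to an estimated VOC rule. They were proposed without a regret bound, and the simulations used two covariates.

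## 2.2 Learning with Costly Observations

Online prediction with costly features was studied in [Zolghadr et al., 2013], where the loss of every prediction can be evaluated once the label is seen. The closest bandit formulation is [Atan and van der Schaar, 2016], which treats simultaneous and sequential requests for finitely valued covariates. Their $\sqrt T$ bound for simultaneous requests grows with the number of possible partial observations, which is exponential in $k$.

For *independent* variables, polynomial $\sqrt T$ bounds are known for a broad class of adaptive probing problems, including Pandora's box [Agarwal et al., 2023].

For *correlated* Gaussian variables the closest work is [Chen and Al Kontar, 2025]. With condition number $\kappa$, they obtain regret $\tilde O(p\kappa^2T^{2/3})$ for sequential testing. The payoff is unobserved in that problem, and they prove a $T^{2/3}$ lower bound for it. They also obtain $\tilde O(p^3\kappa\sqrt T)$ for a maximum-entropy sampling variant. In our problem, as in [Sykulski, 2009], the rewards of pulled arms are observed. We know of no earlier matching bounds for it.

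## 2.3 Summary

Earlier guarantees are thus exponential in the number of requests, or assume independence, or depend on the conditioning. Our proofs borrow the following ideas.

- **Random halving.** The opening stage adapts the argument of [Clarkson, 1995; Kane et al., 2017], using leverage scores as in [Cohen et al., 2015].
- **Phased elimination.** The main stage uses elimination with an optimal design [Kiefer and Wolfowitz, 1960; Lattimore and Szepesvári, 2020]. Its estimator combines a one-step likelihood correction with robust means, the latter as in [Camilleri et al., 2021]. The amplification of linearisation error by the square root of the dimension is familiar from [Lattimore et al., 2020].
- **Masks and planting.** The lower bound uses cancelling masks [Chaum, 1988] and subset-sum hashing [Impagliazzo and Naor, 1996]. It plants a rank-one signal in a Gaussian matrix, as do the query lower bounds of [Simchowitz et al., 2018].

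# Chapter 3. A Strategy for Communication and Action

## 3.1 The Framework

In the model of [Sykulski, 2009], answers are truthful and one agent's actions do not affect another's rewards. It therefore suffices to consider a single agent, which controls $m\ge1$ arms.

In each of $T\ge3$ independent rounds, a covariate vector $X\in\mathbb R^p$ is drawn from a Gaussian law with positive definite covariance. The reward vector $Y\in\mathbb R^m$ is an affine function of $X$ plus independent Gaussian noise. So $Z=(X,Y)$ is Gaussian in dimension $D=p+m$. All parameters are unknown. The only normalisation is on the rewards:

$$
\mathrm E\Big(\sum_i|Y_i|\Big)^2\le1 .
$$

A round has three steps.

1. The agent sees its own covariates $U$, a fixed and possibly empty block of $X$.
2. It requests a set $S$ of other covariates from a known family $\mathcal S$. It pays a known cost $\Pi(S)\in[0,1]$ and sees $X_S$.
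3. It pulls a set $J$ of arms, and sees and collects $Y_i$ for $i\in J$.

The payoff is $\sum_{i\in J}Y_i-\Pi(S)$. We call this the *two-stage* protocol. In the *sequential* protocol, the elements of $S$ are requested one at a time, and each choice may depend on the answers so far.

A *rule* $\pi$ is a deterministic measurable way of playing one round, and $V(\pi)$ is its expected payoff. In either protocol, backward induction gives an optimal rule, with value $V^*$. In the two-stage protocol this is the VOC rule with known parameters. The *regret* of a strategy is $TV^*$ minus its expected total payoff.

Put $N=2^m|\mathcal S|$ and $d=D(D+3)/2$. The letters $c,C$ denote positive absolute constants, and $P$ denotes a quantity of the form $C(D\log T)^C$. All three may change between occurrences. None depends on the unknown parameters.

## 3.2 The Strategy

The agent adds independent $\mathcal N(0,m^{-2})$ noise to each reward that it records. This leaves the value of every rule unchanged, and from now on $Y$ includes this noise. The law of $Z$ then belongs to the class $\mathcal M$ of nondegenerate Gaussian laws with

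$$
\mathrm E\Big(\sum_i|Y_i|\Big)^2\le4,\qquad \mathrm{Cov}(Y\mid X)\succeq m^{-2}I. \tag{3.1}
$$

Write $Z=(U,W)$. We describe a law by $\theta=(\nu,\Gamma,b,B,\Sigma)\in\mathbb R^d$, where

$$
U\sim\mathcal N(\nu,\Gamma),\qquad W\mid U\sim\mathcal N(b+BU,\Sigma).
$$

The true parameter is $\theta_*$, and $V_\theta(\pi)$ is the value of $\pi$ under $\theta$.

### 3.2.1 The Opening Stage

Fix an accuracy $\eta\in(0,1]$ and put $\eta_0=\eta/(18\sqrt{d(D+1)})$. Let $M_S(\theta)$ be the second-moment matrix of $(1,U,X_S,Y)$.

To *measure* $S$, the agent requests $S$ and pulls every arm for $\lceil P/\eta^2\rceil$ rounds, and forms the empirical second-moment matrix $\widehat M_S$. Let $\Theta$ be the set of $\theta\in\mathcal M$ satisfying

$$
(1-\eta_0)M_S(\theta)\preceq\widehat M_S\preceq(1+\eta_0)M_S(\theta) \tag{3.2}
$$

for all measurements made so far. Call $S$ *settled* if

$$
M_S(\theta')\preceq(1+\eta)M_S(\theta)\quad\text{for all }\theta,\theta'\in\Theta. \tag{3.3}
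$$

In each phase, the agent draws $4d$ unsettled requests independently and uniformly, and measures them. It stops when all requests are settled, or after $\lceil\log_2(2NT)\rceil$ phases. If $\Theta$ is then empty or some request is unsettled, it plays arbitrarily from then on. Otherwise it fixes a reference model $\theta_0\in\Theta$.

### 3.2.2 Estimation from Censored Records

The *record* of a round is $\tau=(A,Z_A)$, where $A$ is the set of coordinates seen. Let $f_\theta(\tau)$ be the marginal density of $Z_A$. Whether a given rule observes exactly $A$ depends only on $Z_A$. The density of its record is therefore $f_\theta$ times an indicator that does not involve $\theta$.

Let $|\tau|_\theta$ be the Mahalanobis distance of $Z_A$ from its mean under $\theta$. Define

$$
\mathcal G=\{|\tau|_{\theta_0}^2\le C(D+\log T)\},\qquad F_\theta=\mathbf 1_{\mathcal G}\,\frac{f_\theta}{f_{\theta_0}},\qquad \|g\|_\pi^2=\mathrm E_0^\pi[g(\tau)^2],
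$$

where $\mathrm E_0^\pi$ refers to playing $\pi$ under $\theta_0$. We abbreviate $F_{\theta_*}$ to $F_*$.

The *refinement step* takes a set of rules $\mathcal R$, a model $\theta\in\Theta$ and an error level $e\le1$. Put $s(\tau)=\nabla_\theta F_\theta(\tau)$ and $H_\pi=\mathrm E_0^\pi[ss^\top]$.

1. Choose a finitely supported distribution $\xi$ on $\mathcal R$ such that the range of $H=\sum_\pi\xi(\pi)H_\pi$ contains that of every $H_\pi$, and
$$
\operatorname{tr}(H_\pi H^+)\le2d\quad\text{for all }\pi\in\mathcal R. \tag{3.4}
$$
Here $H^+$ is the pseudoinverse.
2. Play $n=\lceil Cd\log(NT)/e^2\rceil$ rules drawn independently from $\xi$, obtaining records $\tau_1,\dots,\tau_n$.
3. For every possible record $\tau$, let $\widehat g(\tau)$ be the median-of-means estimate, with failure probability $1/(NT^4)$, computed from the numbers
$$
s(\tau)^\top H^+\big(s(\tau_i)-\mathrm E_0^\xi[sF_\theta]\big),\qquad i=1,\dots,n. \tag{3.5}
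$$
Let $\widehat F$ be $F_\theta+\widehat g$ clipped to $[0,2]$.
4. Return any $\theta^+\in\Theta$ with $\sup_{\pi\in\mathcal R}\|F_{\theta^+}-\widehat F\|_\pi\le e/4$. If there is none, return $\theta$.

### 3.2.3 Elimination of Rules

The full strategy uses a threshold $\zeta$, specified in Lemma 3.3. It halts when $T$ rounds have been played.

**Algorithm 3.1**

> Run the opening stage. Let $\mathcal R_0$ be the set of all rules of the protocol.
>
> For $\ell=0,1,2,\dots$, with $e_\ell=2^{-\ell}$:
>
> 1. Set $\mathcal R_{\ell+1}=\{\pi\in\mathcal R_\ell:\ V_{\theta_\ell}(\pi)\ge\sup_{\pi'\in\mathcal R_\ell}V_{\theta_\ell}(\pi')-8e_\ell\}$.
> 2. If $e_\ell<\zeta$, play any rule in $\mathcal R_{\ell+1}$ until the end.
> 3. Otherwise obtain $\theta_{\ell+1}$ from the refinement step with input $(\mathcal R_{\ell+1},\theta_\ell,e_\ell)$.

## 3.3 Regret of the Strategy

**Theorem 3.1** *For every instance of the framework of Section 3.1, Algorithm 3.1 has the following guarantees.*

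*(a) In the two-stage protocol, with $\eta=T^{-2/9}$, its regret is at most*

$$
C\,D\sqrt{T\log(NT)}+P\,T^{4/9}.
$$

*(b) In the sequential protocol, with $\eta=T^{-1/4}$, its regret is at most $P\sqrt T$.*

**Proof** We use three lemmas, which are proved in Appendices I–III.

**Lemma 3.2** *The opening stage lasts at most $P/\eta^2$ rounds. With probability at least $1-1/T$, it ends with $\theta_*\in\Theta$ and every request settled.*

**Lemma 3.3** *Suppose every request is settled and $\eta\le1/P$ for a sufficiently large $P$. Let $\theta,\theta'\in\Theta$ and let $\pi$ be a rule. Then $\frac12\le F_\theta\le2$ on $\mathcal G$, and the record of $\pi$ lies outside $\mathcal G$ with $\theta$-probability at most $T^{-8}$. Moreover,*

$$
\big\|F_{\theta'}-F_\theta-\nabla F_\theta\cdot(\theta'-\theta)\big\|_\pi\le\frac{\|F_{\theta'}-F_\theta\|_\pi+\zeta}{100\sqrt d}. \tag{3.6}
$$

*Here $\zeta=P(\eta^{5/2}+1/T)$ for two-stage rules and $\zeta=P(\eta^2+1/T)$ for sequential rules, with $P\ge100$.*

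The exponent $5/2$ is the crucial point. Taylor's theorem alone gives the exponent $2$. With that exponent, the opening stage and the linearisation error would together cost $P\sqrt T$, which would swamp the leading term in (a).

**Lemma 3.4** *Under the conditions of Lemma 3.3, suppose that $\theta_*\in\Theta$, that $\zeta\le e\le1$, and that $\sup_{\pi\in\mathcal R}\|F_\theta-F_*\|_\pi\le e$. Then the refinement step is well defined. With probability at least $1-T^{-2}$, its output satisfies $\sup_{\pi\in\mathcal R}\|F_{\theta^+}-F_*\|_\pi\le e/2$.*

Each round contributes at most $3$ to the regret. If the condition $\eta\le1/P$ fails, then $T\le P$ for a larger $P$, and the theorem is trivial. Otherwise the conclusions of Lemma 3.2 and of all uses of Lemma 3.4 hold together with probability at least $1-2/T$. The remaining event contributes at most $6$ to the regret.

On the good event, induction gives

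$$
\sup_{\pi\in\mathcal R_\ell}\|F_{\theta_\ell}-F_*\|_\pi\le e_\ell .
$$

The case $\ell=0$ holds because $|F_{\theta_0}-F_*|\le1$.

By (3.1), the payoff has $L^2$ norm at most $3$ under every model in $\mathcal M$. Apply Cauchy–Schwarz on $\mathcal G$ and on its complement. For $\pi\in\mathcal R_\ell$ this gives

$$
|V_{\theta_\ell}(\pi)-V(\pi)|\le3e_\ell+6T^{-4}\le4e_\ell .
$$

Hence an optimal rule is never eliminated, and every rule in $\mathcal R_{\ell+1}$ is within $16e_\ell$ of optimal.

Put $\bar e=\sqrt{d\log(NT)/T}$. Refinement steps with $e_\ell\le\bar e$ contribute at most $16T\bar e$ in total. Each other step contributes at most $Cd\log(NT)/e_\ell$, and these terms have a geometric sum of at most $CT\bar e$. The regret is therefore at most

$$
P/\eta^2+C\sqrt{dT\log(NT)}+16\zeta T+6 .
$$

Substituting the two choices of $\eta$, and using $d\le2D^2$ and $\log N\le D$, proves both parts. □

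## 3.4 Summary

With one arm and at most $k$ requests, $\log N\le Ck\log p$. The term $PT^{4/9}$ is of lower order once $T$ exceeds a fixed power of $p$. This gives the upper bound in (1.1).

Like double $\epsilon$-first, the strategy begins with pure exploration, here for a fraction of at most $PT^{-5/9}$ of the game. Afterwards it explores only among rules that may still be optimal.

# Chapter 4. A Matching Lower Bound

We now show that the dependence on $p$, $k$ and $T$ cannot be improved beyond logarithmic factors. Apart from these three letters and $c,C,X,Y$, notation in this chapter is independent of Chapter 3.

**Theorem 4.1** *There are absolute constants $c,p_0>0$ with the following property. Let $p\ge p_0$, $4\le k\le p/8$ and $T\ge p^{12}$. Suppose there is one arm, the agent has no covariates of its own, and any set of at most $k$ covariates may be requested at no cost. Then, in either protocol, every strategy has regret at least*

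$$
c\,p\sqrt{kT/\log p}
$$

*on some centred Gaussian instance with positive definite covariate covariance and $\mathrm EY^2=1$.*

## 4.1 Masked Covariates

Take an integer $n\ge1$ with $2n+2\le k$. Put $q=\lfloor p/(8n)\rfloor$ and $v=nq$, so that $p/16\le v\le p/8$.

The unknown parameter is a $v\times v$ matrix $\Delta$ with $\|\Delta\|_F\le\frac12$. Let $\omega=(w_0,w,w')\in\mathbb R\times\mathbb R^v\times\mathbb R^v$ be centred Gaussian. Each of its three blocks is standard, $w_0$ is independent of the other two, and $\mathrm E[ww'^\top]=-\Delta$. The reward is $Y=w_0$.

Fix an integer $Q\ge1$. We form $k-1$ groups of covariates, and give each covariate $j$ a *signal* and an integer *label* $h_j$.

- **Signal groups.** Split each of $w,w'$ into $n$ blocks of $q$ coordinates. Each block gives a group of $2q$ covariates. Their signals are the coordinates of the block multiplied by $\pm1/\sqrt n$, and their labels lie in $\{0,\dots,Q-1\}$.
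- **Carry group.** This has $2n$ covariates, with signal $0$ and labels $0,-Q,\dots,-(2n-1)Q$.
- **Padding groups.** The remaining $k-2n-2$ groups each have one covariate, with signal $0$ and label $0$.

Let $z$, $z_g$ (one for each group $g$) and $e_j$ be further independent standard normal variables. For small $\varepsilon>0$ define

$$
\begin{aligned}
X_j&=z_{g(j)}+h_jz+\varepsilon\cdot\text{signal}_j+\varepsilon^2e_j,\\
X_0&=-\sum_gz_g+\varepsilon w_0+\varepsilon^2e_0 .
\end{aligned}
$$

The terms involving $z$ and $z_g$ are the *masks*. This uses at most $4v+k\le p$ covariates. The others are independent standard normal variables, which we also count as masks. The covariance of $X$ is positive definite. By joint normality, $Y$ is linear in $X$ plus independent Gaussian noise.

A *transversal* selects one covariate from each signal group. Its signals add up to $a\cdot w+b\cdot w'$ for unit vectors $a,b$, and we represent it by $\phi=ab^\top$. It is a *codeword* if its labels sum to a multiple of $Q$. Let $\mathcal C$ be the collection of codewords, counted as transversals.

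A codeword determines a *valid request* of size $k$. This consists of the codeword, the carry covariate that makes the labels sum to zero, the padding, and $X_0$. In the sum of a valid request all masks cancel, leaving

$$
\varepsilon\,(w_0+a\cdot w+b\cdot w')+O(\varepsilon^2).
$$

Suppose the agent pulls when this sum is positive. As $\varepsilon\to0$ its expected payoff tends to $\psi(\langle\Delta,\phi\rangle)$, where

$$
\psi(x)=\big(2\pi(3-2x)\big)^{-1/2}.
$$

On $[-\frac12,\frac12]$, both $\psi$ and $\psi'$ are bounded below by a positive constant.

## 4.2 Regret of an Arbitrary Strategy

Define the *reduced game* as follows. In each round a fresh $\omega$ is drawn, and the player has two options.

- It may pick $\phi=ab^\top\in\mathcal C$. It then earns $\psi(\langle\Delta,\phi\rangle)$ and observes only $(w_0,a\cdot w,b\cdot w')$.
- It may pass. It then earns $0$ and observes $\omega$.

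Regret is measured against $T\max_{\phi\in\mathcal C}\psi(\langle\Delta,\phi\rangle)$.

**Proof of Theorem 4.1** We need two lemmas, which are proved in Appendices IV and V.

**Lemma 4.2** *Fix a strategy for either protocol. For sufficiently small $\varepsilon$, there is a strategy for the reduced game whose regret exceeds that of the original by at most $1$, for every $\Delta$.*

**Lemma 4.3** *One can choose $n$, $Q$, the labels and $\beta\in(0,\frac14]$ so that the following hold, where $\lambda=16\sqrt{\log|\mathcal C|}$ and $c_0>0$ is an absolute constant.*

*(a) $|\mathcal C|\ge p$ and $\lambda^2\ge ck$.*

*(b) Let $A$ be any symmetric operator on $\mathbb R^{v\times v}$ with $0\preceq A\preceq I$ and $\operatorname{tr}A\le c_0v^2/\log p$. Then the fraction of codewords with $\langle\phi,A\phi\rangle>\beta$ is at most $10^{-3}e^{-\lambda^2\beta}$.*

Part (b) says that no allocation of a limited amount of information is informative about many codewords at once. Note also that $\lambda\le Cp$, since $|\mathcal C|\le2^p$.

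By Lemma 4.2 it suffices to treat the reduced game. We may assume that the regret is at most $p^{3/2}\sqrt T$ for every $\Delta$, since otherwise we are done. The expected number of passes is then at most $Cp^{3/2}\sqrt T$.

*The prior.* Put $\delta^2=c_0v^2/(2T\log p)$ and

$$
\Delta=\delta\,(G+\lambda\phi_*).
$$

Here $G$ has independent standard normal entries, and $\phi_*$ is independent of $G$ and uniform on $\mathcal C$. Let $\mathcal E$ be the event that

$$
\|G\|_F\le10v\quad\text{and}\quad\max_{\phi\in\mathcal C}|\langle G,\phi\rangle|\le\lambda/8 .
$$

Markov's inequality and a union bound give $\Pr(\mathcal E)\ge0.98$. On $\mathcal E$ we have $\|\Delta\|_F\le Cp^2/\sqrt T\le\frac12$.

Call round $t$ a *hit* if the player picks a codeword $\phi_t$ with $\langle\phi_t,\phi_*\rangle>\frac12$. On $\mathcal E$, any other codeword has $\langle\Delta,\phi_*-\phi_t\rangle\ge\delta\lambda/4$. A pass loses a constant, and $\delta\lambda\le1$. So every round that is not a hit has regret at least $c\delta\lambda$.

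*A simpler observation law.* When a codeword is picked, put $u_t=a\cdot w$, $y_t=-b\cdot w'$ and $x=\langle\Delta,\phi_t\rangle$. Then $u_t$ is standard normal and $y_t\mid u_t\sim\mathcal N(xu_t,1-x^2)$.

Define a modified law by replacing this variance with $1$, and by using $\Delta=0$ for the observations after a pass. The Kullback–Leibler divergence from the true law to the modified one is at most $\|\Delta\|_F^4$ per pick and $\|\Delta\|_F^2$ per pass. For each $\Delta$ arising on $\mathcal E$, the total divergence is at most

$$
Cp^8/T+Cp^{11/2}/\sqrt T\le C/\sqrt p .
$$

By Pinsker's inequality, the two laws are within $0.01$ in total variation for large $p_0$. The modified law is defined for every matrix $\Delta$, and we now work with it.

*Hits are unlikely.* Let $\Pr_0$ be the law of the history when $\Delta=\delta G$, and let $\Pr_\phi$ be its law when $\Delta=\delta(G+\lambda\phi)$. For a pass, set $\phi_t=0$ and draw an independent standard normal $u_t$. Under $\Pr_0$, the posterior of $G$ after round $t$ is Gaussian with covariance

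$$
I-A_t=\Big(I+\delta^2\sum_{i\le t}u_i^2\,\phi_i\otimes\phi_i\Big)^{-1}.
$$

The operators $A_t$ increase and lie between $0$ and $I$. Also $A_t$ is known before $y_t$ is revealed. Outside an event of probability at most $e^{-T/8}$,

$$
\operatorname{tr}A_t\le\delta^2\sum_{i\le T}u_i^2\le c_0v^2/\log p .
$$

Fix $t$ and $\phi$. Let $\Lambda_i=\langle\phi,A_i\phi\rangle$, and let $\mu_i$ be the posterior mean of $\langle G,\phi\rangle$ under $\Pr_0$. The likelihood ratio of $\Pr_\phi$ to $\Pr_0$ after round $i$ is

$$
\mathrm E_0\big[e^{\lambda\langle G,\phi\rangle-\lambda^2/2}\mid\text{history}\big]=e^{\lambda\mu_i-\lambda^2\Lambda_i/2}.
$$

Stop just before $y_i$ is revealed in the first round $i\le t$ with $\Lambda_i>\beta$. If there is no such round, stop after round $t$. The stopped likelihood ratio is $L=e^{\lambda\mu-\lambda^2\Lambda/2}$ with $\Lambda\le\beta$. The same expression with $2\lambda$ in place of $\lambda$ is also a likelihood ratio, so $\mathrm E_0L^2\le e^{\lambda^2\beta}$.

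The event

$$
\mathcal H_\phi=\{\Lambda_t>\beta\}\cup\{\langle\phi_t,\phi\rangle>\tfrac12\}
$$

is determined by the stopped history. By Cauchy–Schwarz,

$$
\mathrm{Pr}_\phi(\mathcal H_\phi)^2\le e^{\lambda^2\beta}\,\mathrm{Pr}_0(\mathcal H_\phi).
$$

Average over $\phi\in\mathcal C$, and apply Lemma 4.3(b) both to $A_t$ and to $\phi_t\otimes\phi_t$. This gives

$$
\Pr(\text{round }t\text{ is a hit})^2\le2\cdot10^{-3}+e^{\lambda^2\beta-T/8}\le0.01 .
$$

*Conclusion.* Under the true observation law, the probability that $\mathcal E$ holds and round $t$ is not a hit is at least $0.98-0.1-0.01>\frac12$. Hence some $\Delta$ arising on $\mathcal E$ has regret at least

$$
cT\delta\lambda\ge c\,p\sqrt{kT/\log p}. \qquad\square
$$

## 4.3 Summary

The masks hide each requested covariate and expose only their sum. The agent therefore gets one informative number per round about $v^2$ unknown correlations, and it must choose among exponentially many nearly tied requests. The first fact accounts for the factor $p$ in the regret, and the second for the factor $\sqrt k$.

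# Chapter 5. Conclusions and Future Work

## 5.1 Conclusions

Theorems 3.1(a) and 4.1 together prove (1.1). They identify the worst-case cost of jointly learning to communicate and to act in the Gaussian model of [Sykulski, 2009]. The strategy attaining this rate uses only the dimensions, the permitted requests, their costs, the scale of the rewards and the horizon.

Theorem 3.1(b) shows that $\sqrt T$ regret with polynomial dependence on the dimension persists against the best sequential rule, under arbitrary Gaussian correlations.

## 5.2 Future Work

The results have four limitations.

1. For the sequential protocol, our bounds agree in $T$ up to logarithms, but not in the polynomial factor.
2. The lower bound concerns one arm and polynomially long horizons. It does not determine the dependence on $m$ or the rate for short games.
3. The hard instances are extremely ill-conditioned. A smaller rate may hold when the condition number is bounded.
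4. Algorithm 3.1 searches over all requests and rules. It establishes what is statistically possible, and we do not claim that it is computationally efficient.

# Bibliography

A. Agarwal, R. Ghuge, V. Nagarajan, and Z. Zhuo. Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427, 2023.

O. Atan and M. van der Schaar. Data-driven online decision making with costly observations. arXiv:1602.03600, 2016.

R. Camilleri, K. Jamieson, and J. Katz-Samuels. High-dimensional experimental design and kernel bandits. *ICML*, 2021.

D. Chaum. The dining cryptographers problem: unconditional sender and recipient untraceability. *Journal of Cryptology*, 1:65–75, 1988.

Q. Chen and R. Al Kontar. Online learning of optimal sequential testing policies. arXiv:2509.03707, 2025.

K.L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2):488–499, 1995.

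M.B. Cohen, Y.T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

G. Dasarathy, V. Gattani, and L. Jain. Stochastic linear bandits with partially observed actions. arXiv:2607.08971, 2026.

R. Impagliazzo and M. Naor. Efficient cryptographic schemes provably as secure as subset sum. *Journal of Cryptology*, 9:199–216, 1996.

D.M. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. *Foundations of Computational Mathematics*, 19:1145–1190, 2019.

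J. Sarkar. One-armed bandit problems with covariates. *Annals of Statistics*, 19(4):1978–2002, 1991.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

A. Sykulski. *The Exploration-Exploitation Tradeoff in Sequential Decision Making Problems*. Report, 2009.

M. Woodroofe. A one-armed bandit problem with a concomitant variable. *Journal of the American Statistical Association*, 74:799–806, 1979.

N. Zolghadr, G. Bartók, R. Greiner, A. György, and C. Szepesvári. Online learning with costly features and labels. *NIPS*, 2013.

# Appendix I

**Proof of Lemma 3.2:** There are at most $P$ measurements, which gives the bound on the length.

Under $\theta_*$, an invertible linear map sends $(1,U,X_S,Y)$ to $(1,g)$ with $g$ standard normal. Condition (3.2) is invariant under this map. Apply Bernstein's inequality to each entry of the transformed empirical matrix, and take a union bound. With probability at least $1-1/(2T)$, the model $\theta_*$ satisfies (3.2) in every measurement. Call such measurements *accurate*.

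Let $\Delta$ be the difference between the second-moment matrices of $(1,Z)$ under $\theta$ and under $\theta_*$. It lies in a vector space of dimension $d$. Let $\Delta_S$ be its block corresponding to $(1,U,X_S,Y)$, and define a positive semidefinite quadratic form on that space by

$$
G_S[\Delta]=\big\|M_S(\theta_*)^{-1/2}\,\Delta_S\,M_S(\theta_*)^{-1/2}\big\|_F^2 .
$$

If $S$ has been measured accurately, then for every $\theta\in\Theta$ the matrix inside the norm has operator norm at most $3\eta_0$. So $G_S[\Delta]\le9(D+1)\eta_0^2$.

Suppose a phase accurately measures $S_1,\dots,S_{4d}$, and that $G_S\preceq\sum_iG_{S_i}$. Then for every $\theta\in\Theta$,

$$
G_S[\Delta]\le36d(D+1)\eta_0^2=(\eta/3)^2 .
$$

Since $(1+\eta/3)/(1-\eta/3)\le1+\eta$, the request $S$ is settled.

Now let $S_0$ be one more independent draw from the requests that were unsettled at the start of the phase. Put $G=\sum_{i=0}^{4d}G_{S_i}$. The numbers $\operatorname{tr}(G_{S_i}G^+)$ are nonnegative and exchangeable, and their sum is at most $d$. So $\operatorname{tr}(G_{S_0}G^+)\le\frac12$ with probability at least $\frac12$. In that case $G_{S_0}\preceq G/2$, which means $G_{S_0}\preceq\sum_{i\ge1}G_{S_i}$.

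Thus each phase at least halves the expected number of unsettled requests, counted on the event that all measurements so far are accurate. After the last phase this expectation is at most $1/(2T)$. Markov's inequality completes the proof. □

# Appendix II

**Proof of Lemma 3.3:**

*Typical records.* Let $M$ be the second-moment matrix of $(1,Z_A)$ under $\theta$. Then $1+|\tau|_\theta^2=(1,Z_A)^\top M^{-1}(1,Z_A)$. Condition (3.3) passes to principal submatrices, so

$$
1+|\tau|_{\theta'}^2\le2(1+|\tau|_\theta^2)\quad\text{for all }\theta,\theta'\in\Theta .
$$

Whatever the rule, $|\tau|_\theta^2$ is at most the squared Mahalanobis distance of the whole vector $Z$, which is $\chi^2_D$ under $\theta$. This gives the bound $T^{-8}$ when the constant defining $\mathcal G$ is large. It also shows that $|\tau|_\theta^2\le P$ on $\mathcal G$.

*Expansion.* For a record, let $A'$ index the observed coordinates of $W$, and put

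$$
z_1=\Gamma^{-1/2}(U-\nu),\qquad z_2=\Sigma_{A'}^{-1/2}(W-b-BU)_{A'} .
$$

With $z=(z_1,z_2)$, the ratio $f_{\theta'}/f_\theta$ equals the ratio at $z$ of the $\mathcal N(a,I+E)$ density to the standard normal density. Here $a=(a_1,a_2)$ and $E=\operatorname{diag}(E_1,E_2)$, where

$$
\begin{aligned}
a_1&=\Gamma^{-1/2}(\nu'-\nu), & E_1&=\Gamma^{-1/2}(\Gamma'-\Gamma)\Gamma^{-1/2},\\
a_2&=\Sigma_{A'}^{-1/2}\big(b'-b+(B'-B)U\big)_{A'}, & E_2&=\Sigma_{A'}^{-1/2}(\Sigma'-\Sigma)_{A'}\Sigma_{A'}^{-1/2}.
\end{aligned}
$$

These are linear in $\theta'-\theta$. Hence the directional score is

$$
\sigma:=\nabla\log f_\theta\cdot(\theta'-\theta)=a\cdot z+\tfrac12\big(z^\top Ez-\operatorname{tr}E\big).
$$

For fixed $A'$, (3.3) shows that the second-moment matrix of $(1,z)$ under $\theta'$ is within $\eta$ of the identity in operator norm. The Gaussian conditioning formulas then give $|a|\le C\eta(1+|z_1|)$ and $\|E\|_{\mathrm{op}}\le C\eta$. Therefore

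$$
r^2:=|a|^2+\tfrac12\|E\|_F^2\le P\eta^2(1+|z_1|^2). \tag{A-1}
$$

On $\mathcal G$ we have $r\le P\eta$ and $|\sigma|\le Pr$. Expanding the Gaussian log-density gives $|\log(f_{\theta'}/f_\theta)-\sigma|\le Pr^2$ there. As $\eta$ is small,

$$
\rho:=\mathbf 1_{\mathcal G}\big(f_{\theta'}/f_\theta-1-\sigma\big)\quad\text{satisfies}\quad|\rho|\le Pr^2\mathbf 1_{\mathcal G}\le P\eta^2. \tag{A-2}
$$

In particular, all these density ratios lie in $[\frac12,2]$ on $\mathcal G$. The remainder in (3.6) is $F_\theta\rho$, so (A-2) proves the sequential case.

*Two-stage rules.* In the rest of the proof, $\mathrm E$ and the $L^2$ norm $\|\cdot\|$ refer to playing $\pi$ under $\theta$. We claim that

$$
\mathrm Er^2\le P\eta^{4/3}\|\sigma\|^{2/3}. \tag{A-3}
$$

Write $\sigma=\sigma_0+\sigma_1+\sigma_2$, where the terms are the directional scores of $U$, of $X_S$ given $U$, and of $Y_J$ given $(U,X_S)$. The request $S$ is determined by $U$, and $J$ is determined by $(U,X_S)$. The three terms are therefore martingale differences.

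Let $\mu$ and $\Omega$ be the conditional mean and covariance of $Y$ given $(U,X_S)$. Let $\dot\mu$ and $\dot\Omega$ be their derivatives in the direction $\theta'-\theta$. The conditional variance of $\sigma_2$ is

$$
I_J=\dot\mu_J^\top\Omega_J^{-1}\dot\mu_J+\tfrac12\big\|\Omega_J^{-1/2}\dot\Omega_J\Omega_J^{-1/2}\big\|_F^2 .
$$

By (3.1), $m^{-2}I\preceq\Omega\preceq4I$. So $I_J$ is within a factor $P$ of

$$
\sum_{i\in J}\dot\mu_i^2+\sum_{i,j\in J}\dot\Omega_{ij}^2 . \tag{A-4}
$$

The number $r^2$ depends only on $(U,S,J)$. For each *fixed* $J$, computing the conditional variance of $\sigma_1+\sigma_2$ in two ways gives

$$
r^2(U,S,J)=\mathrm E\sigma_0^2+\mathrm E[\sigma_1^2\mid U]+\mathrm E[I_J\mid U]. \tag{A-5}
$$

Given $U$, the matrix $\dot\Omega$ is constant and each $\dot\mu_i$ is Gaussian. Put $v_i=\mathrm E[\dot\mu_i^2\mid U]$ and $q_i=\Pr(i\in J\mid U)$. Evaluating (A-5) at the realised $J$ and using (A-4),

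$$
\mathrm Er^2\le P\|\sigma\|^2+P\sum_i\mathrm E[q_iv_i]. \tag{A-6}
$$

Taking $J$ to be the set of all arms in (A-5), and using (A-1) and (A-4), also gives

$$
\mathrm Ev_i\le P\eta^2,\qquad\|\sigma\|^2\le P\eta^2. \tag{A-7}
$$

A Gaussian variable $g$ with $\mathrm Eg^2=v>0$ satisfies $\Pr(|g|\le t\sqrt v)\le Ct$, whatever its mean. Taking $t=q/(2C)$ shows that the integral of $g^2$ over any event of probability $q$ is at least $cq^3v$. With (A-4), this yields

$$
\mathrm E[q_i^3v_i]\le C\,\mathrm E\big[\mathbf 1_{\{i\in J\}}\dot\mu_i^2\big]\le P\|\sigma\|^2 .
$$

By Hölder's inequality,

$$
\mathrm E[q_iv_i]\le\big(\mathrm E[q_i^3v_i]\big)^{1/3}(\mathrm Ev_i)^{2/3}\le P\|\sigma\|^{2/3}\eta^{4/3}.
$$

Together with (A-6) and (A-7), this proves (A-3).

*Conclusion.* By (A-2), $\|\rho\|^2\le P\eta^2\,\mathrm Er^2$. So (A-3) and Young's inequality give

$$
\|\rho\|\le P\eta^{5/3}\|\sigma\|^{1/3}\le\frac{\|\sigma\|}{1000\sqrt d}+P\eta^{5/2}.
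$$

Since $|\sigma|\le P(1+|\tau|_\theta^2)$, Cauchy–Schwarz gives $\|\mathbf 1_{\mathcal G^c}\sigma\|\le PT^{-2}$. Thus

$$
\|\sigma\|\le\|\mathbf 1_{\mathcal G}(f_{\theta'}/f_\theta-1)\|+\|\rho\|+PT^{-2}.
$$

Substituting and rearranging,

$$
\|\rho\|\le\frac{\|\mathbf 1_{\mathcal G}(f_{\theta'}/f_\theta-1)\|}{999\sqrt d}+P(\eta^{5/2}+1/T).
$$

For any function $g$ vanishing off $\mathcal G$, we have $\|F_\theta g\|_\pi^2=\mathrm E[F_\theta g^2]$, which is within a factor $2$ of $\|g\|^2$. Applying this to both sides gives (3.6). □

# Appendix III

**Proof of Lemma 3.4:** The function $s$ is bounded, so the matrices $H_\pi$ are bounded. Restrict them to the span of their ranges, and maximise $\log\det$ over their closed convex hull. The first-order condition at the maximiser $\bar H$ is $\operatorname{tr}(H_\pi\bar H^+)\le d$ for all $\pi$. A sufficiently close finite mixture has $H\succeq\bar H/2$, which gives (3.4).

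Put $h=\theta_*-\theta$ and $R=F_*-F_\theta-s\cdot h$. By (3.6),

$$
\|R\|_\pi\le\frac{e}{50\sqrt d}\quad\text{for all }\pi\in\mathcal R .
$$

Write $|s|_{H^+}^2=s^\top H^+s$. Under every $\pi\in\mathcal R$, the vector $s(\tau)$ lies almost surely in the range of $H$. For such $\tau$, the numbers (3.5) have mean

$$
s(\tau)^\top H^+\,\mathrm E_0^\xi[s(F_*-F_\theta)]=s(\tau)\cdot h+s(\tau)^\top H^+\,\mathrm E_0^\xi[sR].
$$

By Cauchy–Schwarz, the last term is at most $|s(\tau)|_{H^+}\,e/(50\sqrt d)$ in absolute value. Since $F_*\le2$, the numbers (3.5) have variance at most $2|s(\tau)|_{H^+}^2$.

We use the following fact [Lugosi and Mendelson, 2019, Theorem 2]. Given $n\ge C\log(1/\delta)$ independent copies of a variable with variance $v$, the median-of-means estimate is within $C\sqrt{v\log(1/\delta)/n}$ of the mean, with probability at least $1-\delta$. Call $\tau$ *bad* if this guarantee fails for $\widehat g(\tau)$.

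Let $\mathsf m$ be the sum, over all observable sets $A$, of the laws of $(A,Z_A)$ under $\theta_0$. Its mass is at most $N$, and it dominates the $\theta_0$-law of the record of every rule. By Fubini's theorem, the expected $\mathsf m$-measure of the bad records is at most $T^{-4}$. With probability at least $1-T^{-2}$, that measure is at most $T^{-2}$. This one event controls all rules simultaneously.

Clipping cannot increase the error. For records that are not bad, and with $s(\tau)$ in the range of $H$,

$$
|\widehat F-F_*|\le|R|+|s|_{H^+}\left(\frac e{50\sqrt d}+C\sqrt{\frac{\log(NT)}n}\right).
$$

For bad records the error is at most $2$. By (3.4), every $\pi\in\mathcal R$ therefore satisfies

$$
\|\widehat F-F_*\|_\pi\le\frac e{50}+\sqrt{2d}\left(\frac e{50\sqrt d}+C\sqrt{\frac{\log(NT)}n}\right)+\frac2T\le\frac e4 .
$$

The last step uses the choice of $n$ and $e\ge100/T$. So $\theta_*$ is an admissible output, and the triangle inequality finishes the proof. □

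# Appendix IV

**Proof of Lemma 4.2:** Say that a vector $y$ supported on a request $S$ *cancels* if the masks vanish in $\sum_jy_jX_j$. This requires $\sum_{j\in g}y_j=y_0$ for every group $g$, and $\sum_jy_jh_j=0$.

If $y_0\ne0$, then $S$ contains $X_0$ and meets all $k-1$ groups. Since $|S|\le k$, it meets each group once, so $y$ is constant on $S$ and $S$ is valid. We thus have three cases, and in each we define a substitute $\omega^S$ for $\omega$.

1. $S$ is a proper subset of a valid request. Only $y=0$ cancels. Put $\omega^S=0$.
2. $S$ is valid. Only constant vectors cancel. Put $\omega^S=(w_0+a\cdot w+b\cdot w',0,0)$.
3. $S$ is any other request. Every cancelling vector has $y_0=0$. Put $\omega^S=(0,w,w')$.

Given $\omega$, the vector $X_S$ is Gaussian, with a law that does not involve $\Delta$. Its covariance dominates the covariance $K_S$ of the masks, and the null space of $K_S$ consists of the cancelling vectors. Replacing $\omega$ by $\omega^S$ moves the mean by $\varepsilon$ times a vector orthogonal to that null space. It therefore changes the law of $X_S$ by $O(\varepsilon|\omega|)$ in total variation, with a constant independent of $\Delta$ and $\varepsilon$.

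A player of the reduced game can now simulate the original strategy, answering its requests one at a time. When the requested set becomes $S$, the player draws the new covariate from its conditional law given the earlier answers, computed under $\omega^S$.

In case 1 this needs no observation. On reaching case 2, the player picks the corresponding codeword. On reaching case 3, or if the requests stop in case 1, the player passes. In every case it then knows $\omega^S$, and it also knows the reward $w_0$ to report if the arm is pulled.

Averaged over the earlier answers, the total variation error of each conditional law is at most twice that of the corresponding joint law. There are finitely many sequences of requests and finitely many rounds. So the joint laws of the simulated and true histories, including the rewards, differ by $O(\varepsilon)$ uniformly in $\Delta$. As $\mathrm EY^2=1$, the difference in expected payoff tends to zero uniformly as well.

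In a simulated round with a valid request, the pull depends on $\omega$ only through $w_0+a\cdot w+b\cdot w'$. Its expected payoff is therefore at most $\psi(\langle\Delta,\phi\rangle)$. In any other simulated round, the pull is independent of $w_0$ and has expected payoff zero.

Finally, by Section 4.1 the optimal value in the original game is at least $\max_\phi\psi(\langle\Delta,\phi\rangle)-o(1)$, uniformly in $\Delta$. Taking $\varepsilon$ small proves the lemma. □

# Appendix V

**Proof of Lemma 4.3:** Put $n_1=\lfloor k/2\rfloor-1$ and $\ell=\lfloor2^{-20}n_1/\log p\rfloor$.

*Small $k$.* If $\ell<10$, then $k\le C\log p$. Take $n=Q=1$, so that all $4v^2$ transversals are codewords. Then $\lambda^2$ is of order $\log p$, which gives (a). The mean of $\langle\phi,A\phi\rangle$ over $\mathcal C$ is $\operatorname{tr}A/v^2$. With $\beta=\lambda^{-2}$ and $c_0$ small, Markov's inequality gives (b).

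From now on let $\ell\ge10$ and $n=n_1$. Choose $c_0$ so that the trace condition implies $\operatorname{tr}A\le\ell v^2/n$.

*A uniform transversal.* For a uniform transversal, $a$ and $b$ are independent. The vector $\sqrt n\,a$ has one uniformly placed random sign in each block.

Let $0\preceq K\preceq I$ be a $v\times v$ matrix, and let $K'$ be its restriction to the support of $a$. Write $e^{|x|^2/4}=\mathrm E\,e^{x\cdot g/\sqrt2}$ with $g$ standard normal, and use $\cosh t\le e^{t^2/2}$. Averaging over the signs gives

$$
\mathrm E_{\text{signs}}\,e^{n\,a^\top Ka/4}\le\det(I-K'/2)^{-1/2}\le e^{\operatorname{tr}K'/2}.
$$

Next average over the support, using $e^{t/2}\le1+t$ on $[0,1]$. This gives

$$
\mathrm E\,e^{n\,a^\top Ka/4}\le e^{n\operatorname{tr}K/v}. \tag{A-8}
$$

For fixed $b$, we have $\langle\phi,A\phi\rangle=a^\top K_ba$ with $0\preceq K_b\preceq I$. Moreover $\operatorname{tr}K_b/v=b^\top K''b$ for a matrix with $0\preceq K''\preceq I$ and $\operatorname{tr}K''=\operatorname{tr}A/v$. Apply (A-8) first to $K_b/4$ and then to $K''$. We obtain

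$$
\mathrm E\,e^{n\langle\phi,A\phi\rangle/16}\le e^{n\operatorname{tr}A/v^2}\le e^\ell .
$$

Since $t^\ell\le(\ell/e)^\ell e^t$ for $t\ge0$,

$$
\mathrm E\langle\phi,A\phi\rangle^\ell\le(16\ell/n)^\ell. \tag{A-9}
$$

*Choice of the code.* Put $Q=\lfloor(2q)^{2n}/p^{15\ell}\rfloor$, which is at least $1$. Draw the labels of the signal covariates independently and uniformly. Each transversal is then a codeword with probability $1/Q$. These events are pairwise independent, since each of two distinct transversals has an element that the other lacks. The expected size of $\mathcal C$ lies between $p^{15\ell}$ and $2p^{15\ell}$.

Call a set of at most $4\ell$ signal covariates from distinct groups a *pattern*, allowing the empty set. There are at most $p^{4\ell}$ patterns. The number of codewords containing a given pattern has mean at least $p^{11\ell}$, and variance at most its mean. By Chebyshev's inequality, the probability that some such count has relative error above $p^{-3\ell}/3$ is at most $9p^{-\ell}<1$.

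Fix labels for which no count has such an error. Then $p^{14\ell}\le|\mathcal C|\le p^{16\ell}$, which gives (a). Also, the frequency of each pattern in $\mathcal C$ is within a factor $1\pm p^{-3\ell}$ of its frequency among all transversals.

*Transfer of the moment bound.* Expand $\langle\phi,A\phi\rangle^\ell$ over the groups. There are $n^{4\ell}$ terms. Each depends on the choices in at most $4\ell$ groups, and is at most $n^{-2\ell}$ in absolute value. The average over $\mathcal C$ therefore differs from the uniform average by at most $n^{2\ell}p^{-3\ell}\le n^{-\ell}$. By (A-9), it is at most $2(16\ell/n)^\ell$, simultaneously for all admissible $A$.

Take $\beta=64\ell/n\le\frac14$. By Markov's inequality, the fraction of codewords with $\langle\phi,A\phi\rangle>\beta$ is at most $2\cdot4^{-\ell}$. Finally,

$$
\lambda^2\beta\le2^{18}\,\frac{\ell^2\log p}{n}\le\frac\ell4,
$$

and $2\cdot4^{-\ell}e^{\ell/4}\le10^{-3}$ for $\ell\ge10$. This proves (b). □
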